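\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.9cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Learn}{\mathrm{Learn}}
\newcommand{\lr}{\succeq_{\mathrm{lr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Rank-Based Bandit Algorithm for Large-Scale Crowdsourcing:\\
Likelihood-Ratio Ordered Arms Share\\ the Cost of an Unknown Reward Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-confidence best-arm identification when all that is known about the reward laws is that they are totally ordered by likelihood ratio. Our algorithm only compares rewards. Its expected sample size is bounded by the lil-KLUCB expression, with the squared Hellinger distances $h_2\le\dots\le h_n$ from the true law of the best arm in place of the Bernoulli Chernoff information, plus an overhead for learning how to score the rewards. The arms share this overhead. If the distances grow polynomially with the rank, it affects the order of only $O(\log(e/h_2))$ terms of the bound, however many arms there are. The bound is minimax optimal up to a power of $\log\log(1/h_2)$ for every profile of small distances whose distinct values are separated by a large constant factor. We also show that sharing fails if the suboptimal arms are not ordered among themselves.
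\end{abstract}

\section{Multi-Armed Bandits with an Unknown Rating Model}

How many ratings are needed to find the best of many items, when nobody knows how ratings are distributed or what numbers to attach to them? Mankoff, Nowak and T\'anczos \cite{MNT} designed the lil-KLUCB algorithm for contests with thousands of entries. They convert star ratings into numbers in $[0,1]$ and obtain a sample complexity that is essentially
\[
\sum_{i\ge2}(D_i^*)^{-1}\log\big(\delta^{-1}\log (D_i^*)^{-1}\big).
\]
Here $\delta$ is the error probability and $D_i^*$ is the Chernoff information between two Bernoulli laws with the means of arm $1$ (the best) and arm $i$. Their work shows that an information distance can be far larger than a squared gap. Two obstacles stand in the way of using this observation fully.
\begin{enumerate}[leftmargin=*]
\item[(i)] The Bernoulli laws are surrogates. The true rating laws can be polynomially easier to tell apart, but the scoring that separates them depends on the unknown family.
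\item[(ii)] Learning that scoring takes samples, and the right scoring may change from one arm to the next. In a large contest, one wants to avoid paying for it once per arm.
\end{enumerate}

We address both for arms that are \emph{totally ordered by likelihood ratio}: between any two arms, a higher rating never weakens the evidence that it came from the better one. This covers one-parameter natural exponential families, shifts of any log-concave density, and all monotone transformations and binnings of these. In particular it covers the ordered probit and logit models of star ratings, with unknown cut points.

Let $h_i$ be the squared Hellinger distance between the true laws of arm $1$ and the $i$th best arm. It is within a factor $3$ of their Chernoff information, capped at $1$. Let $K\le\infty$ be the number of rating levels, and put $\ell_i=\log(\delta^{-1}\log(e/h_i))$ and $L_i=\min\{K,\log(e/h_i)\}$. Our algorithm, {\bf lil-RANK}, has expected sample size at most a constant times
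\begin{equation}\label{eq:main}
\sum_{i\ge2}\frac1{h_i}\left(\ell_i+\sqrt{\frac{L_i\ell_i}{i}}+\frac{\sqrt{L_i}\,\log^3(2M_i)}{M_i}\right),
\qquad M_i=\#\{j\ge1:\ h_j\le h_i/4\}.
\end{equation}
The first term is the lil-KLUCB expression for the true laws. The second is the cost of learning a scoring. It falls with the rank, because a scoring that works against one arm works against every worse arm. The third is the cost of finding a good arm to learn from, and it is divided among the $M_i$ arms that would serve. We prove that each of the three terms is needed in the minimax sense, up to doubly logarithmic factors.

Section~\ref{sec:main} states the algorithm and the results, and relates them to earlier work. Section~\ref{sec:test} develops the main tool, a rank test whose weights are learned on one pair of arms and applied to others. Section~\ref{sec:analysis} proves the upper bound and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:stars} returns to star ratings.

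\section{Problem Statement and Main Results}\label{sec:main}

Arm $i\in[n]=\{1,\dots,n\}$ produces independent real rewards with law $\nu_i$. All the laws live on a common set of at most $K$ points, where $2\le K\le\infty$ and $K=\infty$ means no restriction. The total number of samples is $\tau$. Throughout, $0<\delta\le1/16$, and $c,C$ are positive universal constants that may change from line to line.

Write $P\succeq Q$ if $P$ stochastically dominates $Q$. Write $P\lr Q$ if $dP/d(P+Q)$ has a nondecreasing version; this implies $P\succeq Q$. An instance is \emph{ordered} if the arms can be numbered so that $\nu_i\lr\nu_j$ for all $i<j$, and $\nu_1\ne\nu_2$. We use this numbering in the analysis. The algorithm does not know it, nor does it know $K$. Let $H(P,Q)=(1-\int\sqrt{dP\,dQ})^{1/2}$ be the Hellinger metric, and put
\[
h_i=H^2(\nu_1,\nu_i),\qquad L(x)=\min\{K,\log(e/x)\},\qquad L_i=L(h_i).
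\]
In an ordered instance $0=h_1<h_2\le\dots\le h_n$ (Appendix~\ref{app}).

The algorithm is built from three operations on a pair of arms $(a,b)$, which may be equal.
\begin{itemize}[leftmargin=*]
\item A \emph{block} of size $m$. Toss $m$ fair signs, and sample $a$ for each $+1$ and $b$ for each $-1$. Sort the rewards in decreasing order, breaking ties by independent uniform variables. Let $\epsilon\in\{\pm1\}^m$ list the signs in this order.
\item $\Learn(a,b;m,R)$. Draw a pilot block of size $m$. Let $\mathcal K$ be the cone of nonincreasing vectors in $\mathbb R^m$ that are constant on each run of tied pilot rewards, and let $\Pi$ be the Euclidean projection onto $\mathcal K$ (an isotonic regression). Average the sign vectors of $R$ further blocks to get $\bar\epsilon$. Return the weights $w=\Pi\bar\epsilon+\Pi(-\bar\epsilon)$.
\item A \emph{match} of size $m$. Compute $w=\Learn(a,b;m,1)$ and draw a fresh block. Arm $a$ wins if $\ip w\epsilon>0$, arm $b$ wins if $\ip w\epsilon<0$, and otherwise a fair coin decides. This rule is symmetric in $a$ and $b$.
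\end{itemize}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\underline{\bf lil-RANK}

\smallskip
{\bf Trial$(\beta)$.} Set $S=[n]$. For rounds $t=1,2,\dots$, while $|S|\ge2$, let $m_t=\lceil1.02^t\rceil$ and $\lambda_t=\log(2t^2/\beta)$, and do the following.
\begin{enumerate}
\item {\bf Find a leader.} Draw $2^{\lceil\log_2|S|\rceil}$ entrants from $S$, uniformly with replacement. Play a knockout tournament whose matches at level $j=1,2,\dots$ have size $\lceil m_t2^j/j^2\rceil$. Call the winner $b$.
\item {\bf Learn once.} Draw a pivot $i$ uniformly from $S$ and compute $w=\Learn(b,i;m_t,|S|)$.
\item {\bf Test everyone.} For each $j\in S$, including $b$, draw a block of size $m_t$ from $(b,j)$. Remove $j$ if $\ip w\epsilon>\sqrt{2\lambda_t}\,\|w\|$.
\end{enumerate}
If exactly one arm remains, return it. If none remains, stay idle.

\smallskip
{\bf Main loop.} Run independent copies Trial$(\delta2^{-q})$, $q=1,2,\dots$, letting copy $q$ take one sample at each odd multiple of $2^{q-1}$. Output the first arm returned.
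}}
\end{center}

\begin{theorem}\label{thm:upper}
If $\nu_1\succeq\nu_i$ for all $i$, then lil-RANK outputs an arm other than $1$ with probability at most $\delta$. On every ordered instance, $\E\tau$ is at most a universal constant times \eqref{eq:main}.
\end{theorem}

\begin{remark}\label{rem:share}
Suppose an ordered instance has $M_i\ge i/\kappa$ for all $i$. This holds if $h_i$ is within constant factors of $\varepsilon(i/n)^a$ with $a>0$, and then $\kappa$ depends only on $a$ and these factors. Since $\log^3(2M)/M\le C/\sqrt M$, the theorem gives
\[
\E\tau\le C\sum_{i\ge2}h_i^{-1}\big(\ell_i+\sqrt{\kappa L_i\ell_i/i}\big).
\]
Every term with $i\ge\kappa L_2$ is $O(\ell_i/h_i)$.
\end{remark}

For the lower bounds, fix $K$. Call an algorithm \emph{$\delta$-correct} if, on every ordered instance and under every labelling, it stops and returns the best arm with probability at least $1-\delta$. A \emph{profile} is a sequence $0=x_1<x_2\le\dots\le x_n\le1/64$. An instance \emph{has profile $x$} if $x_i/c_0\le h_i\le c_0x_i$ for all $i$, where $c_0$ is a sufficiently large universal constant. Put $M_i^\circ=\#\{j:x_j<x_i\}$.

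\begin{theorem}\label{thm:lower}
Fix $K$ and a $\delta$-correct algorithm, and let $\lambda=\log(1/\delta)$.
\begin{itemize}
\item[(i)] For every profile $x$ there are an ordered instance with this profile and a labelling for which
\[
\E\tau\ \ge\ c\sum_{i\ge2}\frac{\lambda}{x_i}+c\max_{i\ge2}\frac{i}{x_i}\left(\sqrt{\frac{L(x_i)\lambda}{i}}+\frac{\sqrt{L(x_i)}}{M_i^\circ}\right).
\]
\item[(ii)] For $n=2$ there is a sequence of ordered instances with $h_2\to0$ and $\E\tau\ge c\,(\ell_2+\sqrt{L_2\ell_2})/h_2$.
\item[(iii)] Suppose the algorithm must also succeed when $\nu_1\lr\nu_i$ and $\nu_1\ne\nu_i$ for all $i\ge2$, with no order among the other arms. Then for every profile $x$, some instance of this kind with profile $x$ has
\[
\E\tau\ \ge\ c\sum_{i\ge2}\frac{\lambda+\sqrt{L(x_i)\lambda}}{x_i}.
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:gap}
Call a profile \emph{separated} if its distinct values differ by factors of at least $4c_0^2$. Every profile is within a constant factor of a separated one. For separated profiles, Theorems~\ref{thm:upper} and~\ref{thm:lower}(i) determine the minimax value of $\E\tau$ within a factor $C(\log\log(1/x_2))^4$; see Appendix~\ref{app}. We do not close this gap in general. There is no gap in the cases of Table~\ref{tab}.
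\end{remark}

\subsection{Comparison with previous work}

For a known exponential family, the optimal sample size as $\delta\to0$ is given in \cite{GK}. For Gaussian arms, lil'UCB \cite{JMNB} is optimal up to an iterated logarithm at every confidence level, and that last factor was recently settled in \cite{AKL,YZZ}. For nonparametric classes there are asymptotically optimal algorithms \cite{AJG} and variance-adaptive ones \cite{LTZ}. These must find the largest mean for all laws in the class, so they cannot attain the Hellinger rate (Section~\ref{sec:stars}). For Bernoulli arms, \eqref{eq:main} reduces to its first term and we claim no new rate. Subsampling policies \cite{Chan,BKM} adapt to an unknown exponential family, but their guarantees concern asymptotic regret.

The closest statistical results concern a single test. Thresholding the likelihood ratio preserves $H^2$ up to a factor of order $L(H^2)$ \cite{PJL}. Compton and Valiant \cite{CV} use this to estimate a location at the Hellinger rate, up to polylogarithmic factors. Wei, Wainwright and Guntuboyina \cite{WWG} show that Gaussian testing against the monotone cone costs the square root of a logarithm. The factor $\sqrt L$ here has the same origin, and our prior in Section~\ref{sec:lower} is modelled on theirs. Anytime-valid tests of stochastic dominance are developed in \cite{ACST}. What is new here is the way the cost of adaptation is divided among many arms.

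Table~\ref{tab} shows the effect on polynomial profiles like those of \cite{MNT}. For $0<a\le1$ the overhead becomes negligible as $n$ grows with $K$ fixed. For the flat profile $a=0$ it stays proportional to $n$.

\begin{table}[h]
\centering
\caption{Order of $\varepsilon\,\E\tau$ for $x_i=\varepsilon(i/n)^a$, when $\varepsilon\le1/64$, $K\le\log(1/\varepsilon)$ and $\delta\le1/\log(e/x_2)$. Here $\lambda=\log(1/\delta)$, and constants depend on $a$.}\label{tab}
\smallskip
\begin{tabular}{l|lll}
\toprule
$a$ & first term of \eqref{eq:main} & minimax, ordered arms & lower bound of Theorem~\ref{thm:lower}(iii)\\
\midrule
$0$ & $n\lambda$ & $n\lambda+\sqrt{nK\lambda}+n\sqrt K$ & $n(\lambda+\sqrt{K\lambda})$\\
$(0,1/2)$ & $n\lambda$ & $n\lambda+\sqrt{nK\lambda}$ & $n(\lambda+\sqrt{K\lambda})$\\
$(1/2,1)$ & $n\lambda$ & $n\lambda+n^a\sqrt{K\lambda}$ & $n(\lambda+\sqrt{K\lambda})$\\
$1$ & $n\lambda\log n$ & $n\lambda\log n+n\sqrt{K\lambda}$ & $n(\lambda+\sqrt{K\lambda})\log n$\\
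$(1,\infty)$ & $n^a\lambda$ & $n^a(\lambda+\sqrt{K\lambda})$ & $n^a(\lambda+\sqrt{K\lambda})$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients of the algorithm are borrowed. Rank tests with estimated scores are classical \cite{BN}. Elimination against an approximate leader comes from \cite{KKS}, knockouts of increasing precision from \cite{FOPS}, and the interleaving of trials from \cite{CL}. That halving schemes profit from an unknown number of good arms was shown in \cite{ZSSJ}.

\section{Rank Tests with Learned Weights}\label{sec:test}

In this section we identify an arm with its law. The next theorem says that the test in Step~3 is valid whatever the weights are. It also says that $R$ learning blocks divide the overhead of each test by $\sqrt R$.

\begin{theorem}\label{thm:test}
Let $\lambda\ge1$.
\begin{itemize}
\item[(i)] If $w$ is a fixed nonincreasing vector and $P\preceq Q$, then a block from $(P,Q)$ satisfies
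\[
\P\big(\ip w\epsilon>\sqrt{2\lambda}\,\|w\|\big)\le e^{-\lambda}.
\]
\item[(ii)] Let $P\lr Q\succeq Q'$ and $H^2(P,Q)\ge y>0$. Suppose that, for some $u\ge1$,
\[
my\ge u\big(\lambda+\sqrt{L(y)\lambda/R}\big).
\]
Then $w=\Learn(P,Q;m,R)$ and an independent block from $(P,Q')$ satisfy
\[
\P\big(\ip w\epsilon\le\sqrt{2\lambda}\,\|w\|\big)\le C/\sqrt u.
\]
\end{itemize}
\end{theorem}

We use two classical properties of rank statistics. The second is a form of H\'ajek's variance inequality \cite{Hajek}.

\begin{lemma}\label{lem:rank}
Let $w$ be a fixed nonincreasing vector, and let $T=\ip w\epsilon$ for a block from $(P,Q)$.
\begin{itemize}
\item[(a)] $T$ increases stochastically when $P$ increases or $Q$ decreases stochastically. If $P=Q$, then $\epsilon$ is uniform on $\{\pm1\}^m$.
\item[(b)] $\operatorname{Var}T\le9\|w\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Couple the rewards monotonically and change them one at a time. Raising a reward with sign $+1$, or lowering one with sign $-1$, acts on $\epsilon$ by adjacent swaps. Each swap exchanges equal signs or moves a $+1$ ahead of a $-1$, so $T$ does not decrease. If $P=Q$, the sorting permutation is independent of the signs.

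(b) Let $r_0$ minimize $|w_r|$. Define $T_k$ by deleting observation $k$, sorting the others, inserting the sign $0$ at position $r_0$, and taking the inner product with $w$. If observation $k$ has position $r$, the signs between positions $r$ and $r_0$ shift by one place. Since $w$ is monotone,
\[
|T-T_k|\le|w_r|+|w_r-w_{r_0}|\le3|w_r|.
\]
As $T_k$ does not depend on observation $k$, the Efron--Stein inequality gives $\operatorname{Var}T\le\sum_k\E(T-T_k)^2\le9\|w\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Part (i) follows from Lemma~\ref{lem:rank}(a) and Hoeffding's inequality. In part (ii), the same lemma lets us take $Q'=Q$. We may assume that $u$ is large.

Let $G=(P+Q)/2$, and let $\eta=d(P-Q)/d(P+Q)\in[-1,1]$, taken nondecreasing. With densities $p,q$, put
\[
s=m\int\eta^2\,dG=\frac m2\int\frac{(p-q)^2}{p+q}\ \ge\ mH^2(P,Q)\ \ge\ my\ \ge\ u.
\]
The rewards in a block are i.i.d.\ with law $G$. Given the sorted rewards $X_{(1)}\ge\dots\ge X_{(m)}$, the signs $\epsilon_r$ are independent with means $\theta_r=\eta(X_{(r)})$. Hence $\vartheta=\E\epsilon=\E\theta$ is nonincreasing. Its coordinates sum to zero, and $\E\|\theta\|^2=s$.

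\smallskip
\emph{The cone retains the signal.} Let $\theta'$ be an independent copy of $\theta$. The function $\phi(a)=a|a|$ satisfies $(a-b)^2\le2|\phi(a)-\phi(b)|$. Let $N(z)=\#\{r:\phi(\theta_r)>z\}$, and define $N'(z)$ from $\theta'$. Both vectors are sorted, so
\[
\tfrac12\|\theta-\theta'\|^2\le\sum_r|\phi(\theta_r)-\phi(\theta'_r)|=\int_{-1}^1|N(z)-N'(z)|\,dz.
\]
The count $N(z)$ is binomial with variance at most $m\pi(z)$, where $\pi(z)=G(\phi(\eta)>z)$ for $z>0$ and $\pi(z)=G(\phi(\eta)\le z)$ for $z<0$. Since $m\int\pi=s$, the Cauchy--Schwarz inequality yields
\[
s-\|\vartheta\|^2=\E\|\theta-\vartheta\|^2=\tfrac12\E\|\theta-\theta'\|^2\le\int_{-1}^1\sqrt{2m\pi(z)}\,dz\le2\sqrt s.
\]
Let $V\supset\mathcal K$ be the space of vectors that are constant on the pilot runs. Let $v$ be the projection of $\vartheta$ onto $V$. It is obtained by averaging over runs, so $v\in\mathcal K$. The vector $\theta$ of the pilot lies in $V$, so $\E\|\vartheta-v\|^2\le2\sqrt s$. Thus the nonnegative variable $s-\|v\|^2$ has mean at most $4\sqrt s$, and $\|v\|^2\ge s/2$ except with probability $8/\sqrt s$.

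\smallskip
\emph{The weights are aligned with the signal.} The residual $\bar\epsilon-\Pi\bar\epsilon$ has a nonpositive inner product with every element of $\mathcal K$. Therefore
\[
\ip{\Pi\bar\epsilon}{\vartheta}=\ip{\Pi\bar\epsilon}{v}\ge\ip{\bar\epsilon}{v}.
\]
Given the pilot, the right side has mean $\|v\|^2$ and variance at most $9\|v\|^2$. Also $\ip{\Pi(-\bar\epsilon)}{\vartheta}\ge0$ by Chebyshev's sum inequality, because both vectors are nonincreasing and $\vartheta$ sums to zero. We conclude that
\begin{equation}\label{eq:signal}
\P\big(\ip w\vartheta<s/4\big)\le8/\sqrt s+72/s\le C/\sqrt u.
\end{equation}

\emph{The weights are short.} Write $\bar\epsilon=\bar\theta+\xi$, where $\bar\theta$ is the average of the $R$ vectors $\theta$. Then $\E\|\bar\theta\|^2\le s$ and $\|\Pi(\pm\bar\epsilon)\|\le\|\bar\theta\|+\|\Pi(\pm\xi)\|$. Given all the rewards, $\xi$ has independent centered coordinates of variance at most $1/R$. As $\dim V\le K$, we get $\E\|\Pi\xi\|^2\le K/R$.

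For a second bound, let $\Pi_0$ project onto the cone of all nonincreasing vectors, so that $\|\Pi\xi\|\le\|\Pi_0\xi\|$. The min-max formula \cite{RWD} states that $(\Pi_0\xi)_r=\min_{j\le r}\max_{k\ge r}\bar\xi_{j:k}$, where $\bar\xi_{j:k}$ is the average of $\xi_j,\dots,\xi_k$. Hence
\[
\min_{j\le r}\bar\xi_{j:m}\le(\Pi_0\xi)_r\le\max_{k\ge r}\bar\xi_{1:k}.
\]
Doob's $L^2$ inequality on the ranges $2^lr\le k<2^{l+1}r$ gives
\[
\E\max_{k\ge r}\bar\xi_{1:k}^{\,2}\le\sum_{l\ge0}\frac{4\cdot2^{l+1}r}{R(2^lr)^2}=\frac{16}{Rr}.
\]
The other side is treated in the same way, with $m+1-r$ in place of $r$. Summing over $r$ gives $\E\|\Pi\xi\|^2\le32\log(em)/R$. Both bounds also hold for $-\xi$. Since $\log(em)\le\log(e/y)+s$, the hypothesis on $my$ gives
\[
\E\|w\|^2\le C\big(s+L(y)/R\big)\le Cs^2/(u\lambda).
\]

By Markov's inequality, $\|w\|^2\le s^2/(\lambda\sqrt u)$ except with probability $C/\sqrt u$. Together with \eqref{eq:signal}, this shows that $w\ne0$ and $\ip w\vartheta\ge\frac14u^{1/4}\sqrt\lambda\,\|w\|$ except with probability $C/\sqrt u$. For such $w$ and large $u$, the mean $\ip w\vartheta$ of the fresh statistic exceeds the threshold by at least $u^{1/4}\|w\|/8$. Lemma~\ref{lem:rank}(b) and Chebyshev's inequality finish the proof.
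\end{proof}

\section{Analysis of lil-RANK}\label{sec:analysis}

The two lemmas below concern ordered instances. The first shows that a good leader is cheap to find when many active arms are good.

\begin{lemma}\label{lem:leader}
There is a universal constant $c_1$ with the following property. Fix $i\ge2$ and an active set $S\ni1$, and let $A=|S\cap[M_i]|$. If $m_th_i\ge c_1\sqrt{L_i}\log^2(2A)/A$, then with probability at least $1/2$ the leader satisfies $b<i$ and $H^2(\nu_b,\nu_i)\ge h_i/16$.
\end{lemma}

\begin{proof}
Call the arms in $[M_i]$ good. By Lemma~\ref{lem:rank}(a), a good arm beats an arm that is not good with probability at least $1/2$, whatever the size of the match. If two independent contestants are each good with probability $p$, the winner is therefore good with probability at least $p^2+p(1-p)=p$.

Let $j_0=\lfloor\log_2A\rfloor$. After level $j_0$ there are at least $|S|/A$ survivors. They are independent, and each is good with probability at least $A/|S|$. So with probability at least $1-1/e$ one of them is good, and hence within distance $\sqrt{h_i}/2$ of $\nu_1$.

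Consider level $j_0+k$ with $k\ge1$. Since $j_0+k\le k(j_0+1)$, its match size $m$ satisfies $mh_i\ge c\,c_1\sqrt{L_i}\,2^k/k^2$. Put $y_k=h_i/(64k^4)$. Then $L(y_k)\le CkL_i$, and so
\[
my_k\ge u_k\big(1+\sqrt{L(y_k)}\big),\qquad u_k=c\,c_12^k/k^7.
\]
Look at the match of the best surviving arm. Either its opponent is within distance $\sqrt{y_k}$ of it, or the opponent wins with probability at most $C/\sqrt{u_k}$, by Theorem~\ref{thm:test}(ii) with $\lambda=R=1$. For large $c_1$ these probabilities sum to at most $1/10$. Outside these events, the distance from $\nu_1$ to the best survivor grows by at most $\sum_k\sqrt{y_k}\le\sqrt{h_i}/4$ in total.

Hence $H(\nu_1,\nu_b)\le\frac34\sqrt{h_i}$ with probability at least $1-1/e-1/10>1/2$. The claim follows from the monotonicity of $(h_j)$ and the triangle inequality.
\end{proof}

Good arms other than arm $1$ can themselves be eliminated. The second lemma shows that a worse arm rarely outlasts most of them. Let $S_t$ be the active set of a trial at the start of round $t$, kept constant once the trial ends.

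\begin{lemma}\label{lem:thin}
For $1\le M<i$, $a>0$ and every $t$, we have $\P\big(1,i\in S_t,\ |S_t\cap[M]|\le a\big)\le a/M$.
\end{lemma}

\begin{proof}
Let $U_t=1/|S_t\cap[M]|$ if $1,i\in S_t$, and $U_t=0$ otherwise. Condition on everything before Step~3 of round $t$, and suppose $U_t=1/A$. The arms now survive independently. If arm $i$ survives with probability $\pi$, each better active arm survives with probability at least $\pi$, by Lemma~\ref{lem:rank}(a). So the conditional mean of $U_{t+1}$ is at most
\[
\pi\,\E\frac1{1+\mathrm{Bin}(A-1,\pi)}=\frac{1-(1-\pi)^A}{A}\le U_t.
\]
Thus $\E U_t\le U_1=1/M$, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose $\nu_1\succeq\nu_i$ for all $i$. By Theorem~\ref{thm:test}(i), Trial$(\beta)$ removes arm $1$ with probability at most $\sum_t\beta/(2t^2)\le\beta$. Summing over the trials proves the first claim.

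Now take an ordered instance and a single trial with $\beta\le1/16$. Until the last step, define $\ell_i$ with $\beta$ in place of $\delta$. Write $\Gamma(\beta)$ for the corresponding value of \eqref{eq:main}.

\smallskip
{\bf Progress in one round.} When $1\in S_t$, call an arm $i\in S_t\setminus\{1\}$ \emph{ready} if
\[
\text{(R1) }\ m_th_i\ge c_2\lambda_t,\qquad
\text{(R2) }\ m_th_i\ge c_2\sqrt{\frac{L_i\lambda_t}{|S_t|}},\qquad
\text{(R3) }\ m_th_i\ge\frac{c_1\sqrt{L_i}\log^2(2M_i)}{|S_t\cap[M_i]|}.
\]
Suppose the pivot is a ready arm $i$. Given $S_t$, the pivot is independent of the tournament, so the conclusion of Lemma~\ref{lem:leader} holds with probability at least $1/2$. In that case apply Theorem~\ref{thm:test}(ii) with $y=h_i/16$ and $R=|S_t|$, noting that $L(y)\le4L_i$. If the constant $c_2$ is large, each active arm $j\ge i$ is removed with probability at least $1/2$. Therefore, if $r$ arms are ready, the expected number of ready arms removed is at least
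\[
\frac{1+2+\dots+r}{4|S_t|}=\frac{r(r+1)}{8|S_t|}.
\]

Let $Y_t=|S_t|-1$, and let $Z_t$ count the arms of $S_t\setminus\{1\}$ that are not ready. Set both to zero if $1\notin S_t$. If $r\ge Y_t/2$, the last display is at least $Y_t/32$. Otherwise $Z_t>Y_t/2$. It follows that
\[
\E Y_{t+1}\le\tfrac{31}{32}\,\E Y_t+\tfrac1{16}\,\E Z_t.
\]
Put $z_t=1.02^t$. Since $1.02\cdot31/32<1$, we obtain
\begin{equation}\label{eq:charge}
\sum_tz_t\,\E Y_t\le Cn+C\sum_{i\ge2}\sum_tz_t\,\P\big(1,i\in S_t,\ i\text{ is not ready}\big).
\end{equation}

{\bf The cost of waiting.} Fix $i$ and write $u=z_th_i$, which runs through a geometric sequence as $t$ varies. Since $t\le C\log(e/h_i)(1+\log_+u)$, we have $\lambda_t\le C\ell_i+2\log_+u$. If (R1) or (R2) fails, then
\[
u\le c_2L_i\lambda_t\le CL_i\ell_i(1+\log_+u).
\]
This forces $\sqrt u\le CL_i\ell_i$. As $\log L_i\le\ell_i$, it follows that $\lambda_t\le C\ell_i$. We now bound $h_i$ times the inner sum in \eqref{eq:charge}, one condition at a time.
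\begin{itemize}[leftmargin=*]
\item (R1) fails only if $u\le C\ell_i$. The sum of these values of $u$ is at most $C\ell_i$.
\item (R2) fails only if $|S_t|\le CL_i\ell_i/u^2$. By Lemma~\ref{lem:thin} with $M=i-1$, the contribution is at most
\[
\sum_uu\min\Big\{1,\frac{CL_i\ell_i}{u^2(i-1)}\Big\}\le C\sqrt{L_i\ell_i/i}.
\]
\item Put $a=c_1\sqrt{L_i}\log^2(2M_i)$. Then (R3) fails only if $1\le|S_t\cap[M_i]|<a/u$. By Lemma~\ref{lem:thin} with $M=M_i<i$, the contribution is at most
\[
\sum_{u<a}\min\{u,a/M_i\}\le C\,a\log(2M_i)/M_i.
\]
\end{itemize}
Since $n\le2\Gamma(\beta)$, the left side of \eqref{eq:charge} is at most $C\Gamma(\beta)$.

\smallskip
{\bf Combining the trials.} Round $t$ uses at most $C|S_t|z_t$ samples, because $\sum_jj^{-2}<\infty$. If arm $1$ is never removed, the trial thus uses at most $C\sum_tz_tY_t$ samples. By Markov's inequality, Trial$(\beta)$ returns arm $1$ within $C\Gamma(\beta)$ samples with probability at least $1-1/16-\beta\ge7/8$.

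Copy $q$ takes its $k$th sample before time $2^qk$, and $\Gamma(\delta2^{-q})\le2q\,\Gamma(\delta)$. Considering the first copy that succeeds within its bound, we get
\[
\E\tau\le C\sum_{q\ge1}8^{-(q-1)}\,2^q\,q\,\Gamma(\delta)\le C\,\Gamma(\delta).\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Let $\nu$ be the law on the integers $0\le z<K$ with $\nu\{z\ge j\}=4^{-j}$ for $0\le j<K$. In this section, densities, norms and inner products refer to $\nu$. We first build a random monotone perturbation of $\nu$ that is hard to detect.

\begin{lemma}\label{lem:prior}
Let $0<x\le1/64$ and $\mu\ge1$. There is a random nondecreasing function $f$ with
\[
\textstyle\int f\,d\nu=0,\qquad|f|\le\frac12,\qquad-\frac18\le f(0)<0,\qquad\frac34x\le\|f\|^2\le3x,
\]
that has the following property. Fix a sign, and let $\bar P_k$ be the law of $k$ samples from the density $1\pm f$, averaged over $f$. Then, for a universal $c_3>0$,
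\[
\log\big(1+\chi^2(\bar P_k\|\nu^k)\big)\le\frac{\mu}{100}\qquad\text{for all }k\le k^*(x,\mu):=c_3\,\frac{\mu+\sqrt{L(x)\mu}}{x}.
\]
\end{lemma}

\begin{proof}
Let $d=\min\{K-1,\lfloor\log_4(1/(16x))\rfloor\}$, so that $d\ge1$ and $d\ge cL(x)$. For $j\in[d]$ put $\psi_j(z)=2^j\1\{z\ge j\}-2^{-j}$. These functions are nondecreasing and centered, and $\ip{\psi_j}{\psi_l}=2^{-|j-l|}-2^{-j-l}\ge0$.

Given $s\in[d]$, take $s$ disjoint subsets of $[d]$ of size $\lfloor d/s\rfloor$. Form $J$ by choosing one element uniformly from each, independently. Then $f=\sqrt{x/s}\sum_{j\in J}\psi_j$ has the listed properties; in particular $|f|\le2^{d+1}\sqrt x\le1/2$. If $J',f'$ are independent copies, then
\[
1+\chi^2(\bar P_k\|\nu^k)=\E(1+\ip f{f'})^k\le\E\exp\Big(b\sum_{j\in J}\varphi(j)\Big),\qquad b=\frac{kx}s,\quad\varphi(j)=\sum_{l\in J'}2^{-|j-l|}.
\]

If $\mu\ge d$, take $s=1$. The logarithm is then at most $kx\le Cc_3\mu$.

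If $\mu<d$, take $s=\lfloor\sqrt{d\mu}\rfloor$, so that $b\le Cc_3\le1/3$ for small $c_3$. We have $\varphi\le3$ and $\sum_{j\in[d]}\varphi(j)\le3s$. Condition on $J'$, and use $e^{b\varphi}\le1+2b\varphi$ for each of the independent elements of $J$. The logarithm is then at most $6bs/\lfloor d/s\rfloor\le12bs^2/d\le12b\mu$. In both cases a small $c_3$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T_j$ be the number of samples from arm $j$. All the laws below have positive densities. We use two facts.

First, if some arm $j\ne1$ is given the law $\nu_1$, the algorithm returns arm $1$ with probability at most $\delta$. Indeed, reweight the law of arm $j$ by $1+\zeta\1\{z\ge1\}$ and normalize. For $\zeta>0$ this gives an admissible instance whose best arm is $j$. The probability of returning $1$ within $k$ samples is continuous in $\zeta$, so we may let $\zeta\to0$ and then $k\to\infty$.

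Second, by data processing, if $\P(E)\ge1/2$ and $\P'(E)\le\delta$, then
\begin{equation}\label{eq:dp}
\KL(\P\|\P')\ge\lambda/2-\log2\ge\lambda/4.
\end{equation}

{\bf The instances for (i).} Fix $i\ge2$. Put $x=x_i$, $M=M_i^\circ$ and $N=\#\{j:x_j\le x\}\ge i$. Take $f$ from Lemma~\ref{lem:prior} and $\sigma\in\{0,1\}$; both $\mu$ and $\sigma$ are chosen below. A reward of arm $j$ is drawn from the density
\[
1+\big(\sigma-\min\{1,\sqrt{x_j/x}\}\big)f,
\]
and is then replaced by $0$ with probability $g_j=(\sqrt{x_j}-\sqrt x)_+\le1/8$. Lowering the coefficient of $f$, or raising $g_j$, lowers the law in the likelihood ratio order. So the instance is ordered.

All densities lie in $[7/16,2]$. Hence $h_j$ and $\KL(\nu_j\|\nu_1)$ are comparable to the squared norm of the difference of the two densities. For $j\le N$ this difference is $\sqrt{x_j/x}\,f$. For $j>N$ its norm is at most $C\sqrt{x_j}$, its absolute value at $z=0$ is at least $(\frac43-\frac98)g_j$, and $h_j\ge h_N\ge cx$. In both cases $cx_j\le h_j\le Cx_j$, so the instance has the required profile.

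\smallskip
{\bf The cost of testing.} We may assume $\E\tau<\infty$. Replace $\nu_j$ by $\nu_1$. The divergence between the laws of the two runs is $\E T_j\cdot\KL(\nu_j\|\nu_1)$, by Wald's identity as in \cite{KCG}. So \eqref{eq:dp} gives $\E T_j\ge c\lambda/x_j$. This holds for each of our instances and each labelling.

\smallskip
{\bf The cost of learning.} Take $\sigma=0$, so that $\nu_1=\nu$, and take $\mu=(N-1)\lambda$. We show that $\E\tau\ge ck^*$ on average over $f$, where $k^*=k^*(x,\mu)\ge c\sqrt{iL(x)\lambda}/x$. If $k^*<2$, this follows from the previous step. Otherwise let $B=\lfloor k^*/2\rfloor$, and suppose that $\E\tau\le B/16$.

Some $j\in\{2,\dots,N\}$ then has $\E T_j\le B/(16(N-1))$. With $t=\lfloor B/(N-1)\rfloor$, the event
\[
E=\{\text{arm $1$ is returned},\ \tau\le B,\ T_j\le t\}
\]
has probability at least $13/16$. A reward of any arm can be simulated, without knowing $f$, from one sample of the density $1-f$, by mixing with $\nu$ and with the point mass at $0$. So $E$ can be decided from a tape of $t$ such samples for arm $j$ and a tape of $B$ for the other arms. If the tape for arm $j$ is filled with samples of $\nu$ instead, then arm $j$ has law $\nu_1$, and $E$ has probability at most $\delta$.

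Let $\Phi(k)=\KL(\bar P_k\|\nu^k)$. The divergence between the two laws of the tapes is $\Phi(B+t)-\Phi(B)$. Now $\Phi(k+1)-\Phi(k)=\E\KL(\pi_k\|\nu)$, where $\pi_k$ is the conditional law of sample $k+1$ given the first $k$. The laws $\pi_k$ form a martingale, so $\Phi$ is convex by Jensen's inequality. Using $t\le B$, the bound $\KL\le\log(1+\chi^2)$ and Lemma~\ref{lem:prior}, we get
\[
\Phi(B+t)-\Phi(B)\le\frac tB\,\Phi(2B)\le\frac{\mu}{100(N-1)}=\frac\lambda{100}.
\]
This contradicts \eqref{eq:dp}.

\smallskip
{\bf The cost of searching.} Take $\sigma=1$ and $\mu=1$, and assign the labels of the first $N$ arms uniformly at random. Only the top $M$ arms depend on $f$. Simulate them from one tape of samples of the density $1+f$. Let $k^*=k^*(x,1)$ and $B=k^*N/(16M)$. Let $F$ be the event that, within its first $B$ samples, the algorithm either returns the best arm or takes more than $k^*$ samples from the top $M$ arms. Deciding $F$ needs only $\lfloor k^*\rfloor$ entries of the tape.

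If the tape holds samples of $\nu$, the first $N$ arms all have law $\nu$, and the run is independent of the labelling. Then $F$ has probability at most $1/N+1/16\le9/16$. By Lemma~\ref{lem:prior}, the two tapes are within total variation distance $\frac12\sqrt{e^{1/100}-1}<1/16$. So on the true instance
\[
1-\delta-\P(\tau>B)\le\P(F)\le10/16.
\]
On average, therefore, $\E\tau\ge5B/16\ge c\,i\sqrt{L(x)}/(Mx)$.

Choose the index $i$ and the construction that give the largest bound. Then choose $f$ and a labelling for which $\E\tau$ is at least its average. Combined with the cost of testing, this proves (i).

\smallskip
{\bf Part (ii).} We follow Farrell's argument \cite{Farrell} over disjoint time windows. For $k\ge3$ let $y_k=e^{-k^2}$ and $t_k=\lfloor k^*(y_k,\log k)\rfloor$. Under $\P_k$, arm $1$ has law $\nu$ and arm $2$ has density $1-f$, with $f$ drawn from the lemma for $(y_k,\log k)$. Under $\P_0$ both arms have law $\nu$.

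The events $E_k=\{t_{k-1}<\tau\le t_k\}$ are disjoint for large $k$, so $\P_0(E_k)\le1/k$ infinitely often. For these $k$, the Cauchy--Schwarz inequality gives $\P_k(E_k)\le(k^{-1}k^{1/100})^{1/2}\to0$. Since $t_{k-1}y_k\to0$, the laws of the first $t_{k-1}$ samples under $\P_k$ and $\P_0$ are at total variation distance $o(1)$. So arm $1$ is returned by time $t_{k-1}$ with $\P_k$-probability at most $\delta+o(1)$. Hence $\P_k(\tau>t_k)\ge1-2\delta-o(1)$ along a subsequence. Finally, $h_2$ is comparable to $y_k$, and $\ell_2\le3\log k$ for large $k$.

\smallskip
{\bf Part (iii).} Let $\nu_1=\nu$. Give arm $j$ the density $1-f_j$, with the $f_j$ drawn independently from the lemma for $(x_j,\lambda)$. Consider the event that arm $1$ is returned and $T_j\le k^*(x_j,\lambda)$. It has probability at most $\delta$ if arm $j$ is replaced by $\nu$. On the samples that decide the event, this replacement has divergence at most $\lambda/100$. By \eqref{eq:dp}, the event has probability less than $1/2$. So $\E T_j\ge\frac7{16}k^*(x_j,\lambda)$ on average. Sum over $j$ and fix the functions $f_j$.
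\end{proof}

\section{Star Ratings}\label{sec:stars}

On a three-star scale $L_i\le3$, so on ordered instances Theorem~\ref{thm:upper} gives $\E\tau\le C\sum_{i\ge2}\ell_i/h_i$. Suppose item $i$ receives one, two and three stars with probabilities
\[
\big(\Delta_i,\ \tfrac12,\ \tfrac12-\Delta_i\big),\qquad\Delta_i=\frac{i-1}{4n}.
\]
This instance is ordered and $\Delta_i/2\le h_i\le\Delta_i$. For fixed $\delta$, lil-RANK therefore uses $O(n\log n\log\log n)$ ratings in expectation.

Under the scores $\{0,1/2,1\}$ suggested in \cite{MNT}, all means lie in $[1/2,3/4]$, where $D_i^*$ has order $\Delta_i^2$. In fact, every algorithm that finds the largest mean on all three-star instances needs $\Omega(n^2)$ ratings here. Moving mass $3\Delta_2$ of item $2$ from two stars to three makes its mean the largest, at a divergence of $O(\Delta_2^2)$ per sample, and \eqref{eq:dp} applies. The gain thus comes from the order assumption, which lil-RANK uses without being given a parametric model. Our constants are large and we report no experiments, so this comparison concerns rates only.

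\begin{thebibliography}{99}\small
\bibitem{AJG} S. Agrawal, S. Juneja and P. Glynn. Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. \emph{ALT}, 2020.
\bibitem{ACST} S. Arnold, Y. J. Choe, M. Scarsini and I. Tsetlin. Betting on bets: anytime-valid tests for stochastic dominance. arXiv:2604.21851, 2026.
\bibitem{AKL} P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
\bibitem{BKM} D. Baudry, E. Kaufmann and O.-A. Maillard. Sub-sampling for efficient non-parametric bandit exploration. \emph{NeurIPS}, 2020.
\bibitem{BN} K. Behnen and G. Neuhaus. \emph{Rank Tests with Estimated Scores and Their Application}. Teubner, 1989.
\bibitem{Chan} H. P. Chan. The multi-armed bandit problem: an efficient nonparametric solution. \emph{Ann. Statist.}, 2020.
\bibitem{CL} L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
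\bibitem{CV} S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.
\bibitem{FOPS} M. Falahatgar, A. Orlitsky, V. Pichapati and A. T. Suresh. Maximum selection and ranking under noisy comparisons. \emph{ICML}, 2017.
\bibitem{Farrell} R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.}, 1964.
\bibitem{GK} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{Hajek} J. H\'ajek. Asymptotic normality of simple linear rank statistics under alternatives. \emph{Ann. Math. Statist.}, 1968.
\bibitem{JMNB} K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. \emph{COLT}, 2014.
\bibitem{KKS} Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. \emph{ICML}, 2013.
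\bibitem{KCG} E. Kaufmann, O. Capp\'e and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 2016.
\bibitem{LTZ} P. Lu, C. Tao and X. Zhang. Variance-dependent best arm identification. \emph{UAI}, 2021.
\bibitem{MNT} B. Mankoff, R. Nowak and E. T\'anczos. A KL-LUCB bandit algorithm for large-scale crowdsourcing. arXiv:1709.03570, 2017.
\bibitem{PJL} A. Pensia, V. Jog and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. \emph{IEEE Trans. Inform. Theory}, 2023.
\bibitem{RWD} T. Robertson, F. T. Wright and R. L. Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.
\bibitem{WWG} Y. Wei, M. J. Wainwright and A. Guntuboyina. The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Ann. Statist.}, 2019.
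\bibitem{YZZ} J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
\bibitem{ZSSJ} Y. Zhao, C. Stephens, C. Szepesv\'ari and K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. \emph{ICML}, 2023.
\end{thebibliography}

\appendix
\section{Proofs for Sections 1 and \ref{sec:main}}\label{app}

{\bf Hellinger distance and Chernoff information.} The function $a\mapsto-\log\int p^aq^{1-a}$ is concave and nonnegative on $(0,1)$. Its supremum $D^*$ therefore lies between its value $-\log(1-H^2)$ at $a=1/2$ and twice that value. Since $-\log(1-h)\le\frac32h$ for $h\le1/3$, we get $H^2\le\min\{D^*,1\}\le3H^2$.

\smallskip
{\bf Monotonicity of $(h_i)$.} Let $P\lr Q\succeq Q'$, with densities $p,q,q'$. Let $g$ be the nondecreasing function $\sqrt{p/q}$, clipped to $[\zeta,1/\zeta]$. By the Cauchy--Schwarz inequality and stochastic dominance,
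\[
\Big(\int\sqrt{pq'}\Big)^2\le\int g^{-1}dP\int g\,dQ'\le\int g^{-1}dP\int g\,dQ\le\Big(\zeta+\int\sqrt{pq}\Big)^2.
\]
Letting $\zeta\to0$ gives $H(P,Q')\ge H(P,Q)$.

\smallskip
{\bf Proof of Remark~\ref{rem:gap}.} Put $\Lambda=\log(e/x_2)$ and $\lambda=\log(1/\delta)$, and let $W$ be the maximum in Theorem~\ref{thm:lower}(i). Take an ordered instance with the separated profile $x$. Then $M_i\ge M_i^\circ$. The function $\log^3(2M)/M$ is decreasing up to a constant factor, so in \eqref{eq:main} we may replace $M_i$ by $M_i^\circ$ and $h_i$ by $x_i$. Also $\ell_i\le C\lambda\log\Lambda$, which handles the first term.

The second term is at most a constant times the first when $i\ge\Lambda$. For $i<\Lambda$ it is at most $CW\sqrt{\log\Lambda}/i$, and these values sum to at most $CW\log^{3/2}\Lambda$.

The third term is at most a constant times the first when $M_i^\circ\ge\Lambda$. Group the remaining arms by the value of $x_i$. In every group but the last, all indices are below $\Lambda$, and the term of arm $i$ is at most $CW(\log^3\Lambda)/i$. The last group contributes at most $CW\log^3\Lambda$ in total, as one sees by taking its largest index in the definition of $W$. Altogether, \eqref{eq:main} is at most $C\big(\sum_{i\ge2}\lambda/x_i+W\big)\log^4\Lambda$.

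\end{document}
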